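# Efficient Mechanisms under Unawareness, Hindsight, and Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study efficient implementation when $n$ agents with quasilinear utilities and bounded private values have awareness levels in a finite lattice. Pram and Schipper (2025a) ask that truth-telling be optimal for a single agent within the game she currently perceives. We construct a two-stage mechanism in which it is dominant in hindsight, whatever others turn out to be aware of. This holds even if the agents are partitioned into secret cartels of size at most $k<n$ that share awareness and money. The mechanism is local: it uses nothing beyond the awareness disclosed to it. We show that a local mechanism can achieve this with no deficit in all such environments if and only if $n>kb$, where $b$ is the breadth of the lattice. Otherwise, a local mechanism with these incentives and no deficit guarantees at most a fraction $1/\min\{n,b\}$ of optimal welfare. Without collusion, ex-ante anticipated participation constraints also hold when values are non-negative.

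## 1. Introduction

Participants in a complex project often differ in which contingencies they can think of. An efficient decision should take all of these into account, but an agent who mentions a contingency may lose from its effect on the others' valuations. Pram and Schipper (2025a), henceforth PS, address this problem with dynamic versions of Vickrey-Clarke-Groves (VCG) mechanisms. An agent earns a prize if she is the unique first to report the final level of awareness. Their main theorem asserts that an efficient outcome under pooled awareness is implemented in conditional dominant strategies. We strengthen this conclusion, which requires overcoming three obstacles.

The first obstacle is that conditional dominance compares strategies only in the game that an agent perceives when she moves. In that game nobody is aware of anything that she is not. Yet an agent invited to a procedure for pooling awareness has good reason to suspect otherwise. In the mechanism of PS, she may then prefer to withhold her awareness, listen to the others, and decide afterwards whether to speak. We require *dominance in hindsight*: truth-telling must be optimal whatever the others disclose, as judged with the awareness she has at the end.

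The second obstacle is collusion. Agents who share an insight can agree to suppress it, and they can coordinate their reports of values. We allow the agents to be partitioned into cartels of size at most $k$. The planner knows $k$ but not the partition. The case $k=1$ is the setting of PS.

The third obstacle is that the planner is herself unaware. She cannot scale prizes or fines to the stakes of contingencies that nobody has mentioned. Mechanisms that respect this restriction, as those of PS do, will be called *local*.

Our mechanism sets a deadline for disclosure. It rewards everyone whose disclosure is *pivotal* for the pooled awareness level and charges the cost to those who are not pivotal. With bounded values, $n$ agents, and $k<n$, we prove the following.

- For every finite lattice of awareness levels, the mechanism is local and implements an efficient outcome under pooled awareness. Truth-telling is dominant in hindsight for every cartel (Theorem 1). For $k=1$, the prizes of PS suffice (Proposition 1).
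- Its Clarke version runs no deficit if $n>kb$, where $b$ is the breadth of the lattice (Theorem 2). The breadth is one for a chain, and $m$ for the subsets of $m$ contingencies.
- The threshold is exact. If $n\le kb$, every efficient local mechanism with these incentives runs unbounded deficits across environments. This holds for any number of stages and with randomization (Theorem 3 and Corollary 1).

For every $n>k$, a self-financed variant retains conditional dominance and no deficit. In truthful play, it gives up the hindsight guarantee only at configurations to which the impossibility result applies (Proposition 2).

Section 2 sets out the model and shows why a new mechanism is needed. Section 3 proves efficiency, Section 4 treats the budget, and Section 5 treats participation. Section 6 concludes.

### 1.1 Related Literature

The closest work is PS; the later abstract by Pram and Schipper (2025b) uses the same solution concept. We take from PS the model, which builds on Heifetz, Meier, and Schipper (2006). We also take the idea of adding to the transfers of Groves (1973) and Clarke (1971) a prize that grows with awareness. Such prizes work because awareness can only be understated, as in Krähmer and Strausz (2024). PS discuss awareness of unawareness (Schipper, 2024) in connection with participation and leave its analysis open. Herweg and Schmidt (2020) study the disclosure of design flaws in procurement, and Li and Schipper (2024) study a seller who raises bidders' awareness.

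Asking colluders to name one another, and making false naming costly, is an idea of Chen and Micali (2012), who use it in single-good auctions. Deckelbaum and Micali (2017) treat multi-unit auctions and prove an impossibility result for combinatorial auctions. These papers assume common awareness. That literature also imposes participation constraints on cartels, which we give up for $k\ge2$; Example 3 shows that we must. A cartel that poses as separate agents resembles the false-name bidder of Yokoo, Sakurai, and Matsubara (2004).

Our non-pivotal agents serve as budget breakers in the sense of Holmström (1982), chosen endogenously, somewhat as in Legros and Matthews (1993). Breadth is a classical lattice invariant (Birkhoff, 1967). To our knowledge, the hindsight guarantee and the threshold $n>kb$ are new.

## 2. Model

### 2.1 Payoff Types with Unawareness

Awareness levels form a finite lattice $(L,\trianglelefteq)$ with least element $\underline\ell$ and greatest element $\bar\ell$. Write $L(\ell):=\{\ell':\ell'\trianglelefteq\ell\}$. The set of agents is $I$, with $n:=|I|\ge2$.

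Agent $i$ has a nonempty payoff type space $T_i^\ell$ for each $\ell$. These spaces are disjoint and are linked by commuting surjective projections $r^\ell_{\ell'}:T_i^\ell\to T_i^{\ell'}$ for $\ell'\trianglelefteq\ell$. Let $T_S^\ell:=\prod_{i\in S}T_i^\ell$, $T_{-S}^\ell:=T^\ell_{I\setminus S}$, and $T^\ell:=T_I^\ell$.

Nature draws $\bar t_i\in T_i^{\bar\ell}$ and an initial level $\ell_i$ for each agent. While her awareness is $\ell$, agent $i$ perceives the type $r^{\bar\ell}_\ell(\bar t_i)$ and can mention only levels in $L(\ell)$. Hearing of $\ell'$ raises her awareness to $\ell\vee\ell'$. The *pooled awareness level* is $\bigvee_i\ell_i$.

At level $\ell$ there is a nonempty compact set $X_0^\ell$ of physical outcomes. An agent's utility is $v_i(x,t_i)$ plus the transfer she receives, and $v_i$ is upper semi-continuous in $x$. As in the transfers of PS, a type in $T_i^\ell$ can evaluate the outcomes in $X_0^{\ell'}$ for every $\ell'\trianglelefteq\ell$. We call the type spaces, projections, outcome sets, and value functions an *environment* on $L$.

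We fix a utilitarian ex-post efficient outcome function $f_0$:
$$f_0(t)\in\arg\max_{x\in X_0^\ell}\sum_{i\in I}v_i(x,t_i)\qquad(t\in T^\ell,\ \ell\in L).\tag{1}$$
Ties at level $\ell$ are broken without reference to other levels.

**Assumption 1.** The value functions are bounded.

The planner does not know the bound in advance. To express this, we regard a mechanism as a prescription for every environment on $L$, together with the strategies to be played.

**Definition 1 (Locality).** A mechanism is *local* if, in every draw of nature with pooled awareness level $\mu$, the distribution of outcomes and transfers depends on the environment only through its restriction to $L(\mu)$.

**Definition 2 (Breadth).** The *breadth* $b$ of $L$ is the largest $q$ for which there are $c_1,\dots,c_q\in L$ such that no $c_s$ is weakly below the join of the others. The empty join is $\underline\ell$.

For instance, if there are $m$ topics and each can be understood at two or more nested levels of detail, then $b=m$, however many levels there are.

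### 2.2 Failure of the Dynamic Elaboration VCG Mechanism

In the mechanism of PS, agents report types repeatedly. After each stage the mediator announces the join of the reported levels, and the next reports must be at least that elaborate. When the reports stop changing, at some $t\in T^\ell$, the outcome is $f_0(t)$. Agent $i$ receives a Groves transfer
$$g_i(t)=\sum_{j\ne i}v_j(f_0(t),t_j)+y_i^\ell(t_{-i}).$$
If a single agent $i$ was the first to report at level $\ell$, the others pay her the prize $m_i(\ell)$ in equal shares. The prizes are given by $m_i(\underline\ell)=0$ and
$$m_i(\ell)=\max\Big\{0,\sup_{\ell'\triangleleft\ell,\ t'\in T^{\ell'},\ t\in T^\ell}\big[m_i(\ell')+v_i(f_0(t'),t_i)+g_i(t')-v_i(f_0(t),t_i)-g_i(t)\big]\Big\}.\tag{2}$$
Both examples below use Clarke transfers for a single object, so that the winner pays the second highest value.

**Example 1.** Let $L$ consist of the subsets of $\{A,B\}$, and let all type spaces be singletons. Three agents value the object at $(2,3,0)$ at level $\{A,B\}$ and at $(2,1,0)$ at all other levels. Then $m_1(\{A,B\})=1$ and all other prizes are zero. Agent 1 is aware of $A$, agent 2 of $B$, and agent 3 of neither.

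Under truth-telling, all three agents reach $\{A,B\}$ at the same stage. No prize is paid, and agent 1 gets $0$. Suppose instead that agent 1 initially withholds $A$, and so hears of $B$. She can now be the first to report $\{A,B\}$ and get $1$. She can also keep silent, win the object inefficiently, and get $1$.

In the game she initially perceives, withholding $A$ costs her nothing. Any suspicion of the scenario just described therefore makes withholding strictly better. $\square$

An open-ended protocol has a further difficulty: opponents can react to the timing of a disclosure.

**Example 2.** There are two levels and two agents. Agent 1 is fully aware and has value $2$ at both levels. Agent 2 is unaware, and her only low-level type has two elaborations, with values $0$ and $1$. Consider her strategy of reporting value $1$ if the high level is announced after the first stage, and value $0$ if it is announced later. By delaying disclosure for one stage, agent 1 earns the same prize and pays $0$ instead of $1$. $\square$

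Conditional dominance quantifies over all strategies of the opponents. Read literally, Theorem 1 in the April 2025 version of PS therefore needs a restriction on such strategies or on the protocol. We use a deadline.

### 2.3 Two-Stage Elaboration Mechanisms

Fix $k$ with $1\le k<n$. The agents are partitioned into *cartels* of size at most $k$; an independent agent is a cartel of size one. The members of a cartel $S$ share their payoff types and their awareness $\ell_S:=\bigvee_{i\in S}\ell_i$. They coordinate their messages and maximize the sum of their utilities.

**Definition 3 (Two-Stage Elaboration Mechanism).**

- *Stage 1.* Each agent $i$ privately discloses to the mediator a level $d_i$ of which she is aware. She also names a set $N_i\subseteq I$ with $i\in N_i$ and $|N_i|\le k$. The mediator announces $d:=\bigvee_i d_i$ and nothing else.
- *Stage 2.* Each agent reports a type in $T_i^d$. If the reported profile is $t'$, then $f_0(t')$ is implemented and transfers are made.

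For $k=1$ there is nobody else to name. *Truth-telling* by cartel $S$ means that every member discloses $\ell_S$, names $S$, and then reports her true type at the announced level.

From the viewpoint of $S$, any pure strategies of the outsiders and any draw of nature amount to a *plan*. A plan consists of first-stage messages $(d_j,N_j)_{j\notin S}$ and a report profile $\rho(d)\in T_{-S}^d$ for each possible announcement $d$. Put
$$d_{-S}:=\bigvee_{j\notin S}d_j,\qquad \mu:=\ell_S\vee d_{-S}.$$
Whatever $S$ does, its members end with awareness $\mu$ and perceive some $t_S\in T_S^\mu$. Given the plan, a *deviation* consists of first-stage messages with $d_i\trianglelefteq\ell_S$ for $i\in S$, and second-stage reports at the resulting level. Let $U^*$ and $U$ be the cartel's total utility from truth-telling and from the deviation, both evaluated at $t_S$.

**Definition 4 (Dominance in Hindsight).** Truth-telling is *dominant in hindsight* if $U^*\ge U$ for every set $S$ with $1\le|S|\le k$, every $\ell_S$, every plan, every $t_S\in T_S^\mu$, and every deviation.

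Conditional dominance, as defined by PS for $k=1$, asks for this inequality in only two situations:

- (C1) at the first stage, for the plans that the cartel can conceive, namely those with $d_{-S}\trianglelefteq\ell_S$;
- (C2) at the second stage, for deviations whose first-stage messages are truthful.

We use the same name for (C1) and (C2) when $k\ge2$. Dominance in hindsight implies conditional dominance. Since it holds plan by plan, it also covers mixed strategies, and it makes truth-telling optimal whatever an agent suspects about the awareness of others.

## 3. Efficient Implementation

The first-stage messages determine a partition of the agents. Call a nonempty set $N$ *confirmed* if $N_i=N$ for all $i\in N$. Distinct confirmed sets are disjoint. The *teams* are the confirmed sets, together with the singletons of all remaining agents. Let $\Pi$ be the set of teams, and let $\Pi(i)$ be the team of agent $i$.

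A team $N$ is *pivotal* if $\bigvee_{j\notin N}d_j\ne d$. Let $R$ be the union of the pivotal teams.

For each nonempty $N$ with $|N|\le k$ and each $\ell$, let $y_N^\ell:T_{-N}^\ell\to\mathbb R$ be an arbitrary bounded function, specified using only the environment on $L(\ell)$. The Groves transfer to $N$ at $t\in T^\ell$ is
$$g_N(t):=\sum_{j\notin N}v_j(f_0(t),t_j)+y_N^\ell(t_{-N}).$$

Let $K(\ell)$ be one plus the supremum of all numbers $|v_i(x,t_i)|$ and $|g_N(t)|$ that involve only levels in $L(\ell)$. Let $h(\ell)$ be the number of steps in a longest chain from $\underline\ell$ to $\ell$. Define
$$D(\ell):=4kK(\ell),\qquad M(\ell):=2h(\ell)D(\ell),\qquad G(\ell):=2D(\ell)+nM(\ell).$$
Set $F(\ell):=D(\ell)$ if $k\ge2$, and $F(\ell):=0$ if $k=1$. These functions are finite, non-negative, and weakly increasing, and
$$M(\ell)-M(\ell')\ge2D(\ell)\quad\text{whenever }\ell'\triangleleft\ell.\tag{3}$$

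**Definition 5 (Pivotal Disclosure VCG Mechanism).** This is the two-stage elaboration mechanism in which agent $i$ receives
$$f_i:=\frac{g_{\Pi(i)}(t')-F(d)}{|\Pi(i)|}+G(d)\big(|\{j:i\in N_j\}|-|N_i|\big)+a_i,\tag{4}$$
where
$$a_i:=\begin{cases}M(d)&\text{if }i\in R,\\[1mm]-\dfrac{|R|}{n-|R|}\,M(d)&\text{if }i\notin R.\end{cases}\tag{5}$$

Each team shares a Groves transfer and pays a fee $F$, which discourages a cartel from splitting. Each agent pays $G$ to every agent she names. These payments cancel within a cartel but discourage naming outsiders. Members of pivotal teams receive the prize $M$, which the remaining agents finance. If $R=I$, the planner finances it. For $k=1$, formula (4) reduces to $g_i(t')+a_i$.

**Theorem 1.** *Suppose that Assumption 1 holds and $1\le k<n$. The pivotal disclosure VCG mechanism is local, and truth-telling is dominant in hindsight. For every partition into cartels of size at most $k$, truth-telling implements a utilitarian ex-post efficient outcome under pooled awareness. A deviation that lowers the announced level, or in which a member misnames her cartel, is strictly worse than truth-telling.*

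**Proof.** Every term in (4) is computed from the messages and the environment on $L(d)$. If all cartels tell the truth, then $d=\bigvee_i\ell_i$ and the reports are the true types at that level. This gives locality and, by (1), efficiency.

Fix $S$, $\ell_S$, a plan, $t_S\in T_S^\mu$, and a deviation. Starred symbols refer to truth-telling and unstarred symbols to the deviation. Thus $d^*=\mu$ and $d\trianglelefteq\mu$. Under truth-telling, $S$ is a team.

Let $e$ be the number of pairs in which an outsider names a member of $S$. This number is fixed by the plan. Let $z$ be the number of pairs in which a member names an outsider, so $z^*=0$. Summing over $S$ gives
$$U=B-\Phi+G(d)(e-z)+A,$$
where
$$B:=\sum_{i\in S}\Big(v_i(f_0(t'),t_i)+\frac{g_{\Pi(i)}(t')}{|\Pi(i)|}\Big),\qquad\Phi:=\sum_{i\in S}\frac{F(d)}{|\Pi(i)|},\qquad A:=\sum_{i\in S}a_i.$$
Both $|B|$ and $|B^*|$ are less than $2kK(\mu)$. Moreover $\Phi\ge0$ and $\Phi^*=F(\mu)$. Hence
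$$B^*-B>-D(\mu),\qquad\Phi-\Phi^*\ge-D(\mu),\qquad A\le|S|M(d).\tag{6}$$
We distinguish three cases.

*Case 1: $d\triangleleft\mu$.* Since $d_{-S}\trianglelefteq d\triangleleft\mu$, the team $S$ is pivotal under truth-telling. So $A^*=|S|M(\mu)$, and (3) and (6) give $A^*-A\ge2D(\mu)$. Also $G(\mu)e\ge G(d)(e-z)$. Therefore
$$U^*-U>-D(\mu)-D(\mu)+2D(\mu)=0.$$

*Case 2: $d=\mu$ and $z\ge1$.* If $S$ is pivotal under truth-telling, then $A^*\ge0$. Otherwise $R^*\subseteq I\setminus S$, so $n-|R^*|\ge|S|$ and $A^*\ge-|R^*|M(\mu)$. In either event $A^*\ge-(n-|S|)M(\mu)$. By (6), $A^*-A\ge-nM(\mu)$, and therefore
$$U^*-U>-2D(\mu)+G(\mu)-nM(\mu)=0.$$

*Case 3: $d=\mu$ and $z=0$.* The naming payments are the same as under truth-telling. In both plays, no confirmed set contains both a member of $S$ and an outsider. Thus $S$ is a union of teams, and the outsiders' teams are the same in both plays.

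We claim that $A\le A^*$. If $S$ is pivotal under truth-telling, this follows from (6). If it is not, then $d_{-S}=\mu$, so no team inside $S$ is pivotal in either play. An outside team that is pivotal under truth-telling remains pivotal under the deviation. Indeed, the announced level is unchanged, while the disclosures of $S$ can only fall. Hence $R^*\subseteq R\subseteq I\setminus S$. The charge in (5) increases with $|R|$, which proves the claim.

*Case 3a: $S$ splits into at least two teams.* Then $k\ge2$ and $\Phi\ge2F(\mu)=\Phi^*+D(\mu)$. Together with (6) and the claim, this gives $U^*>U$.

*Case 3b: $S$ is a single team.* Then every member names $S$, and $\Phi=\Phi^*$. The outsiders report $\rho(\mu)$ in both plays, so
$$B=\sum_{i\in S}v_i(f_0(t'),t_i)+\sum_{j\notin S}v_j(f_0(t'),\rho_j(\mu))+y_S^\mu(\rho(\mu)).$$
By (1), this is maximized at $t'=(t_S,\rho(\mu))$. Thus $B\le B^*$, and $U\le U^*$.

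The inequality is strict except in Case 3b, which proves the last assertion. $\square$

Without collusion, no larger prizes and no stronger assumptions are needed than in PS.

**Proposition 1.** *Let $k=1$. Drop the boundedness of the functions $v_i$ and $y_i^\ell$, and assume only that the prizes (2) are finite. Replace (5) by*
$$a_i:=\begin{cases}m_i(d)&\text{if }i\in R,\\[1mm]-\dfrac{1}{n-|R|}\sum_{j\in R}m_j(d)&\text{if }i\notin R.\end{cases}$$
*Then the conclusions of Theorem 1 hold, except for strictness.*

**Proof.** There are no fees or naming payments, and only Cases 1 and 3b arise. In Case 1, we have $A^*=m_i(\mu)$ and $A\le m_i(d)$, while (2) gives $m_i(\mu)\ge m_i(d)+B-B^*$.

In Case 3, a pivotal agent receives her largest possible $a_i$ by telling the truth. For a non-pivotal agent, the charge still increases when $R$ grows, because the prizes are non-negative. The rest of the proof is unchanged. $\square$

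**Example 1 (Continuation).** Agents 1 and 2 are both pivotal, although neither is aware of the pooled level. Agent 1 receives $1$, paid by agent 3. This offsets her gain from concealing $A$, and the deadline removes the option of waiting. $\square$

## 4. Budget Balance

Naming payments sum to zero, and so do the $a_i$ unless $R=I$. Therefore
$$\sum_{i\in I}f_i=\sum_{N\in\Pi}\big(g_N(t')-F(d)\big)\qquad\text{whenever }R\ne I.\tag{7}$$
The lattice limits how many teams can be pivotal.

**Lemma 1.** *For any messages, at most $b$ teams are pivotal. Hence $|R|\le kb$.*

**Proof.** Let $c_1,\dots,c_q$ be the joins of the disclosures of the pivotal teams. Suppose that some $c_s$ were weakly below the join of the others. Then the agents outside that team would jointly disclose $d$, and the team would not be pivotal. Hence $q\le b$. $\square$

In particular, let $k=1$ and $n>b$. If the Groves transfers balance the budget at every level, then our mechanism balances it too.

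### 4.1 No Deficit

A mechanism runs *no deficit* if $\sum_if_i\le0$ for all messages. The *pivotal disclosure Clarke mechanism* is the case
$$y_N^\ell(t_{-N}):=-\max_{x\in X_0^\ell}\sum_{j\notin N}v_j(x,t_j).$$

**Theorem 2.** *Suppose that Assumption 1 holds, $1\le k<n$, and $n>kb$. The pivotal disclosure Clarke mechanism has all the properties in Theorem 1 and runs no deficit.*

**Proof.** The Clarke terms are bounded and make $g_N\le0$. By Lemma 1, $R\ne I$. Now apply (7). $\square$

The planner need not know $b$, since it does not enter the transfers. If she cannot accept a deficit under any circumstances, she can use the *self-financed variant*. It is the same Clarke mechanism, except that all $a_i$ are set to zero when $R=I$.

**Proposition 2.** *Suppose that Assumption 1 holds and $1\le k<n$. On every finite lattice, the self-financed variant is local, runs no deficit, and implements an efficient outcome under pooled awareness in conditional dominant strategies. Moreover, $U^*\ge U$ for every deviation whenever truth-telling by $S$ leaves some team non-pivotal.*

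**Proof.** Locality and the efficiency of truthful play are as in Theorem 1. Equation (7) now holds for all messages, so there is no deficit.

Suppose that $R^*\ne I$. The modification leaves $U^*$ unchanged and can only lower $U$. Thus Theorem 1 gives the last assertion.

In situation (C1), the members of $S$ themselves disclose $\mu$, so no outside team is pivotal. An outside team exists because $k<n$, and hence $R^*\ne I$. In situation (C2), the deviation does not affect the $a_i$, and the argument of Case 3b applies. $\square$

Theorem 2 and Proposition 2 also hold, apart from strictness, for the mechanism of Proposition 1. The proofs are the same.

### 4.2 Necessity of the Threshold

When everyone tells the truth, the self-financed variant loses its hindsight guarantee only if every cartel is pivotal. We now show that at any such configuration, every efficient local mechanism with no deficit fails in some environment.

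It suffices to consider a single object and singleton type spaces. An environment is then a function $w:L\to\mathbb R_+^I$, where $w_i(\ell)$ is agent $i$'s value for the object at level $\ell$.

Fix the cartels. Take any mechanism, with arbitrary messages, stages, and randomization, together with the strategies played in it. For each environment $w$ and awareness profile $\boldsymbol\ell=(\ell_i)_{i\in I}$, play results in winning probabilities $p_i(w,\boldsymbol\ell)$ and expected transfers $\tau_i(w,\boldsymbol\ell)$. Let $\mu:=\bigvee_i\ell_i$. Locality implies that these numbers depend on $w$ only through its restriction to $L(\mu)$. The mechanism *guarantees the fraction $\alpha$* if
$$\sum_ip_i(w,\boldsymbol\ell)\,w_i(\mu)\ge\alpha\max_iw_i(\mu)\qquad\text{for all }w\text{ and }\boldsymbol\ell.$$

Let $\boldsymbol\ell^S$ be the profile obtained by lowering the levels of all members of $S$ to $\underline\ell$. A cartel can always behave as it would at $\boldsymbol\ell^S$. For a general mechanism, optimality in hindsight means that no deviation pays when it is evaluated at $\mu$, the level at which welfare is evaluated. In particular, it requires
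$$\sum_{i\in S}\big[p_i(w,\boldsymbol\ell)\,w_i(\mu)+\tau_i(w,\boldsymbol\ell)\big]\ \ge\ \sum_{i\in S}\big[p_i(w,\boldsymbol\ell^S)\,w_i(\mu)+\tau_i(w,\boldsymbol\ell^S)\big].\tag{8}$$
This is the only incentive constraint we use. The next result therefore applies to ex-post equilibrium as well as to dominant strategies, and even if the planner knows the cartels.

**Theorem 3.** *Let the cartels be $S_1,\dots,S_q$ with $q\ge2$. Let $\boldsymbol\ell$ be a profile at which every cartel is pivotal, that is,*
$$\mu_s:=\bigvee_{j\notin S_s}\ell_j\ \triangleleft\ \mu\qquad\text{for all }s.$$
*Suppose that a local mechanism guarantees the fraction $\alpha$ and satisfies (8) at $\boldsymbol\ell$ for all cartels and all $w$. Then there is a constant $C$ with the following property. For every $V>0$, there is an environment in which optimal welfare at $\boldsymbol\ell$ is $V$ and the expected deficit is at least*
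$$(q\alpha-1)V-C.$$

**Proof.** The levels $\mu_1,\dots,\mu_q$ are distinct. Indeed, $\ell_{S_s}\trianglelefteq\mu_{s'}$ for $s'\ne s$, whereas $\ell_{S_s}\not\trianglelefteq\mu_s$.

Choose an agent $i_s\in S_s$ for each $s$. Define $w^V$ by
$$w^V_{i_s}(\mu_s):=1,\qquad w^V_{i_s}(\mu):=V\qquad(s=1,\dots,q),$$
with all other values equal to zero.

At $\boldsymbol\ell^{S_s}$ the pooled level is $\mu_s$, where only $i_s$ values the object. The welfare guarantee gives $p_{i_s}(w^V,\boldsymbol\ell^{S_s})\ge\alpha$. Since $\mu\notin L(\mu_s)$, the restriction of $w^V$ to $L(\mu_s)$ does not depend on $V$. By locality, neither does
$$C_s:=-\sum_{i\in S_s}\tau_i(w^V,\boldsymbol\ell^{S_s}).$$

By (8), cartel $S_s$ obtains at least $\alpha V-C_s$ at $\boldsymbol\ell$. The total utility of all cartels is at most $V+\sum_i\tau_i(w^V,\boldsymbol\ell)$. Summing over $s$ proves the theorem with $C:=\sum_sC_s$. $\square$

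**Corollary 1.** *Let $1\le k<n$. The following are equivalent.*

1. *There is a local mechanism with no deficit that implements an efficient outcome under pooled awareness, with strategies that are dominant in hindsight, in all environments on $L$ with bounded values and for all partitions into cartels of size at most $k$.*
2. *$n>kb$.*

*If $n\le kb$, a local mechanism with these incentives whose expected deficit is bounded by a constant guarantees at most the fraction $1/\min\{n,b\}$.*

**Proof.** Theorem 2 shows that (2) implies (1).

Suppose that $n\le kb$. Since $k<n$, we have $b\ge2$, so $q:=\min\{n,b\}\ge2$. As $q\le n\le kq$, the agents can be partitioned into $q$ cartels of size at most $k$. Choose $c_1,\dots,c_q\in L$, none weakly below the join of the others, and give the members of $S_s$ the level $c_s$. Every cartel is then pivotal.

Letting $V\to\infty$ in Theorem 3 shows that a bounded deficit requires $\alpha\le1/q$. In particular, efficiency is impossible. $\square$

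For $k=1$ and $\alpha=1$, the coefficient $n-1$ in Theorem 3 is attained in the environments $w^V$. Consider the Clarke version of Proposition 1 at $\boldsymbol\ell$. Its Clarke payments total $V$. By (2), each of its $n$ prizes is at most $V$ plus a constant. Its deficit is thus at most $(n-1)V$ plus a constant.

## 5. Participation Constraints

Suppose that the outside option is zero. Following PS, *ex-ante anticipated ex-post participation constraints* require an agent's utility in truthful play to be non-negative in every draw that she initially conceives. These are the draws with $\ell_j\trianglelefteq\ell_i$ for all $j$. Without collusion, our stronger incentives are compatible with this guarantee.

**Proposition 3.** *Let $k=1$ and let values be non-negative. The pivotal disclosure Clarke mechanism, with the prizes of Definition 5 or of Proposition 1, satisfies ex-ante anticipated ex-post participation constraints. So does its self-financed variant. Moreover, every pivotal agent has non-negative utility in every truthful play.*

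**Proof.** In truthful play, with reports $t\in T^d$, agent $i$'s utility is
$$\max_{x\in X_0^d}\sum_{j\in I}v_j(x,t_j)-\max_{x\in X_0^d}\sum_{j\ne i}v_j(x,t_j)+a_i\ \ge\ a_i.$$
If $i$ is pivotal, then $a_i\ge0$. If $\ell_j\trianglelefteq\ell_i$ for all $j$, then no other agent is pivotal. Thus $R\subseteq\{i\}$, and again $a_i\ge0$. $\square$

For $k\ge2$, the fee $F$ can violate participation constraints. Some such violation is unavoidable in general, even without unawareness.

**Example 3.** Let $L$ be a singleton, $n=4$, and $k=2$. There are two outcomes, $x$ and $x'$. Agents 1 and 2 each value $x$ at $0$, $1$, or $3$, and value $x'$ at $0$. For agents 3 and 4 the roles of the outcomes are reversed. Suppose that a mechanism is efficient in dominant strategies for every partition into cartels of size at most two, and that it gives independent agents non-negative utility.

Let $\{3,4\}$ be a cartel with values $(1,0)$. If agents 1 and 2 are independent with values $(3,3)$, then $x$ is chosen. Either of them could act as if her value were $0$. The outcome would still be $x$, and her transfer would be non-negative by the participation constraint. Hence both transfers at $(3,3)$ are non-negative.

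Now let $\{1,2\}$ also be a cartel with values $(1,0)$. By imitating the two independent agents, it obtains at least $1$. By symmetry, so does $\{3,4\}$. Welfare is only $1$, so the mechanism runs a deficit. $\square$

## 6. Discussion

The threshold in Corollary 1 comes from the planner's own unawareness. Suppose that $k=1$ and that she knows the lattice and $D(\bar\ell)$ in advance. She can then replace (5) by the budget-neutral terms
$$a_i=D(\bar\ell)\Big(h(d_i)-\frac1{n-1}\sum_{j\ne i}h(d_j)\Big).$$
Any understatement of awareness now costs at least $D(\bar\ell)$, which by (6) exceeds any gain. Truth-telling is thus dominant in hindsight for every $n\ge2$. This scheme is not local, because it sets the penalty for silence according to stakes that the silence would keep hidden. A local mechanism must instead reward disclosure when it occurs, and it needs someone who is not pivotal to pay.

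Our results have limits. As in PS, an agent who is charged for the disclosures of others may end with negative utility. Cartels are disjoint and taken as given, and we do not model their formation. We have also not minimized the prizes and fees for $k\ge2$. It remains open how small they can be, and what fraction of welfare can actually be guaranteed without a deficit when $n\le kb$.
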